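# When Do Polynomially Many Clients Suffice to Test a Causal Graph? A Dichotomy for Stratified Discrete Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete causal graph can be tested at separation $\varepsilon$ from $O(\varepsilon^{-2})$ records of one population. We ask how many clients are needed when each has fewer records and its own population. Each client holds $n$ records in each of $h$ strata. Either the graph holds in every stratum at every client, or every client has some stratum that is $\varepsilon$-far from it. Write $R=\max\{2,1/(n\varepsilon^2)\}$.

We prove a dichotomy over all acyclic graphs with latent variables. If the graph is observationally equivalent to one without latent variables, $O(hR^4)$ clients suffice once $n\ge4$. For every other graph, with large enough finite alphabets and fixed $h\ge2$, testing is possible only with $\Omega(\log(1/\varepsilon))$ records per stratum. For large $R$ and $n\ge C\log R$, the optimal number of clients is then $\exp(\Theta(\log^2R))$.

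The lower bounds hold even if the server sees every record. The quasi-polynomial upper bound uses one bit per client and applies to every compact semialgebraic hypothesis. Without strata, the same separation divides binary from ternary instruments for a binary treatment and outcome.

## 1 Introduction

Suppose a consortium of hospitals wants to check an instrumental-variable design in two age groups. The design implies inequalities on each hospital's patient distribution, and one large hospital could check them directly. A small hospital cannot detect a slight violation. Pooling may hide it, because a violation among the young at one site can be cancelled by slack among the young at another. The consortium can still recruit more sites and analyse their records jointly. *How many small, heterogeneous clients replace one large client, and how does the answer depend on the causal graph?*

Anonymous (2027) studies whether a centralised preference between routes to a causal conclusion survives federation. There, a conditional-independence (CI) query returns its correct answer once prescribed cell counts are reached, and abstains otherwise. This isolates the problem of forming evidence locally. It leaves open which obstacles are statistical and which come from the chosen interface. We drop the readiness rule and the correct-answer oracle, and optimise over all tests.

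The answer depends on whether the graph implies inequalities. Violations of equalities can be squared and added across clients without cancellation. Violations of several inequalities cannot be combined so cheaply. A client's evidence must then act as a polynomial that separates a quadrant from its complement at every scale between the signal and the noise. Such a polynomial has an extremely small margin. We make three contributions:

- **A dichotomy for all causal graphs.** Latent-free equivalent graphs need four records per stratum and polynomially many clients. Every other graph, given large enough alphabets and a fixed number $h\ge2$ of strata, needs logarithmically many records and quasi-polynomially many clients. Both orders are tight, the second up to a constant in the exponent.
- **An exponential cost in the number of strata.** For those graphs, $2\le h\le R^{1/7}$ and large $R$, at least $\exp(c\,h\log^2R)$ clients are needed. Given polylogarithmically many records per stratum, the exponent is optimal up to a factor $\log h$. A single client needs only $O(\varepsilon^{-2}\log h)$ records per stratum.
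- **A universal one-bit protocol.** The upper bound holds for every compact semialgebraic hypothesis. In the quasi-polynomial case with $h$ fixed, access to all raw records improves only the constant in the exponent.

## 2 Related Work

**Federated causal evidence.** Federated CI tests aggregate statistics across clients (Wang et al., 2023; Hahn et al., 2026). Anonymous (2027) proves query-cost separations between local and aggregated evidence, and shows that exact aggregation removes them. That model assumes all clients share their CI labels. Our clients share the verdict on a graph, but the location of a violation may vary between them. Aliakbarpour & Silwal (2020) test simple nulls from many sources under a common-sign condition, and Garg et al. (2023) test the average of the sources. Our latent-free test adapts the use of four samples per conditioning cell by Canonne et al. (2018).

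**Inequalities and unbiased tests.** Latent variables induce Bell and instrumental inequalities (Clauser et al., 1969; Pearl, 1995). Evans (2023) proves that a discrete latent-variable model has no non-trivial inequality exactly when it equals a DAG model. We need a quantitative form of this theorem. Our proof of that form follows his obstructions and uses the copying device of Fritz (2012).

The difficulty of unbiased testing at a corner goes back to Lehmann (1952). McCormack (2025) shows that unbiased multinomial tests correspond to separating polynomials, and that polytopes with interior corners have none. These existence results give no rate at positive separation. We determine that rate.

**Sign representation.** Our upper bound builds on the rational approximation of Newman (1964), as used by Beigel et al. (1995) to show that PP is closed under intersection. Sherstov (2013) proves logarithmic degree and quasi-polynomial density lower bounds for the intersection of two majority functions, and Sherstov (2014) treats many-fold compositions. The degree part of our Lemma 3 is a continuous analogue of his bound. We obtain it, together with the growth estimate needed for statistical lower bounds, from the theory of amoebas (Passare & Rullgård, 2004). The passage from polynomials to mixtures is standard minimax duality.

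## 3 Problem Formulation

**Causal Models.** A *causal graph* $G$ consists of a DAG on a finite set $V$ of observed variables and finitely many independent latent variables. Each latent variable has no parents and has children in $V$. Every DAG with hidden variables can be put in this form (Evans, 2016).

Variable $v$ takes values in a finite alphabet $\mathcal X_v$. It is a function of its observed parents, its latent parents and private noise. Latent state spaces are unrestricted. Let $\Delta$ be the set of laws on $\mathcal X=\prod_v\mathcal X_v$, and $\Delta^+$ the strictly positive ones. The model $M(G,\mathcal X)\subseteq\Delta$ is the set of laws generated in this way.

**Definition 1 (Latent-free equivalence).** $G$ is *latent-free equivalent* if some DAG $H$ on $V$ without latent variables satisfies $M(G,\mathcal X)=M(H,\mathcal X)$ for all finite alphabets.

The instrumental, Bell and triangle graphs are not latent-free equivalent.

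**Federated Evidence Setting.** Fix a non-empty compact set $M\subseteq\Delta$, and put $\operatorname{dist}(P,M)=\min_{Q\in M}\frac12\|P-Q\|_1$. Client $k\in[K]$ holds $n$ i.i.d. records from a law $P_{k,i}$ in each stratum $i\in[h]$. All samples are independent. For $\varepsilon\in(0,1)$, we test

$$
\begin{aligned}
\mathsf H_0&:\ P_{k,i}\in M\text{ for every }k\text{ and }i,\\
\mathsf H_1&:\ \text{every }k\text{ has some }i\text{ with }\operatorname{dist}(P_{k,i},M)\ge\varepsilon .
\end{aligned}
$$

The laws are otherwise arbitrary.

**Definition 2 (Client complexity).** A test is any randomised function of all records, labelled by client and stratum. $K^\star$ is the least $K$ for which some test has error at most $1/3$ under every configuration in $\mathsf H_0$ and $\mathsf H_1$. If there is no such $K$, then $K^\star=\infty$.

A plug-in test gives $K^\star=1$ when $n\ge C\varepsilon^{-2}\log(2h)$. We measure the local shortfall by

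$$R:=\max\{2,\ 1/(n\varepsilon^2)\}.$$

Logarithms are natural. The positive constants $c,C,R_0$ may change between occurrences. They depend on the model and the alphabets, but never on $n$, $\varepsilon$ or $h$.

## 4 Federated Testing of Causal Graphs

### 4.1 The Dichotomy

**Theorem 1 (Client-Complexity Dichotomy).** *Let $G$ be a causal graph and $M=M(G,\mathcal X)$.*

*(a) If $G$ is latent-free equivalent, then $K^\star\le ChR^4$ for all finite alphabets, all $h\ge1$ and all $n\ge4$.*

*(b) Otherwise there is an integer $q$ such that, whenever every $|\mathcal X_v|\ge q$ and $h\ge2$,*

$$K^\star=\infty\qquad\text{if }n\le c\log(1/\varepsilon),\tag{1}$$

$$K^\star\ge\exp\big(c\min\{h\log^2R,\ R^{1/6}\}\big)\qquad\text{if }R\ge R_0,\tag{2}$$

$$K^\star\le\exp\big(Ch\log(2h)\log^2(hR)\big)\qquad\text{if }n\ge C\log(2h)\log(hR).\tag{3}$$

**Remark 1 (What the dichotomy means).** In case (b) with $h$ fixed, $\log K^\star=\Theta(\log^2R)$ whenever $R\ge R_0$ and $n\ge C\log R$. Thus one client with $C\varepsilon^{-2}$ records per stratum succeeds, while no polynomial number of clients with $\varepsilon^{-1.99}$ records does. Taking $n=h^6$ and $\varepsilon=h^{-6}$ gives a second separation. One client with $O(h^{12}\log h)$ records per stratum succeeds, while the federation needs $e^{ch}$ clients.

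**Remark 2 (Ordering of evidence routes).** Suppose a conclusion can be settled in two ways: by testing a graph in case (b) at separation $\varepsilon$, or one in case (a) at the smaller separation $\varepsilon^a$, with $a>1$ fixed. The centralised sample bounds favour the first route. For fixed $h\ge2$ and $4\le n\le\varepsilon^{-1.99}$, the second route needs $O(\varepsilon^{-8a})$ clients and the first needs superpolynomially many. For small $\varepsilon$ the preference therefore reverses, however large $a$ is and whatever the interface.

### 4.2 From Graph Structure to Model Boundaries

**Definition 3 (Regular exit).** A *regular exit* of $M$ is a polynomial curve $t\mapsto P_t\in\Delta$, $t\in[-1,1]$, whose laws all have the same support, such that for some $\kappa>0$

$$P_t\in M\quad(t\le0),\qquad\operatorname{dist}(P_t,M)\ge\kappa t\quad(t\ge0).$$

**Proposition 1 (Existence of Regular Exits).** *If $G$ is not latent-free equivalent, there is $q$ such that $M(G,\mathcal X)$ has a regular exit whenever every $|\mathcal X_v|\ge q$.*

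*Proof idea.* Suppose no polynomial curve of positive laws can start inside the model and leave it. Parity and Bell distributions then force the graph to have a childless vertex adjacent to its whole Markov blanket. Removing such vertices in turn builds an equivalent DAG. Otherwise some curve leaves, and smoothness of the nested Markov model makes the exit regular. App. D gives the proof.

### 4.3 How One Inequality Inflates Client Complexity

**Theorem 2 (Lower Bounds from a Regular Exit).** *If a compact set $M\subseteq\Delta$ has a regular exit and $h\ge2$, then (1) and (2) hold.*

**Remark 3 (Randomised trials).** The theorem is not limited to graphs. For a randomised binary treatment and a binary outcome, the hypothesis of no benefit has a regular exit. The same lower bounds therefore apply to deciding whether a treatment helps no subgroup at any site, or some subgroup at every site.

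*Proof idea.* Run the exit in two strata. The power of a test on one client is then a polynomial that separates a quadrant from its complement. A parity argument shows that it has a complex zero on every torus with radii between the signal scale and the noise scale. In logarithmic coordinates these tori fill a square of area $\Theta(\log^2R)$. A Monge–Ampère inequality converts this area into degree and growth. The growth multiplies over pairs of strata. App. B gives the proof.

### 4.4 When Local Evidence Suffices

**Theorem 3 (Universal One-Bit Protocol).** *For every non-empty compact semialgebraic $M\subseteq\Delta$ and every $h\ge1$, bound (3) holds. It is attained by a protocol in which each client sends one privately randomised bit and the server takes a majority vote.*

*Proof idea.* Each client locates its laws roughly from half of its records. It builds a rational function that separates $M$ from the far set near those locations, and clears denominators. The other half of the records estimates the resulting polynomial without bias. App. C gives the proof.

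**Proposition 2 (Latent-Free Graphs).** *If $M$ is the model of a DAG without latent variables and $n\ge4$, then $K^\star\le ChR^4$.*

App. E proves this by summing estimates of squared conditional covariances.

*Proof of Thm. 1.* Part (a) is Prop. 2. In part (b), Prop. 1 and Thm. 2 give (1) and (2). The model is compact and semialgebraic by Lem. 1, so Thm. 3 gives (3). ∎

## 5 Instrumental Variables Without Strata

The instrumental graph has edges $Z\to A\to Y$ and one latent parent of $A$ and $Y$. It shows that two strata are sometimes needed for hardness, and that hardness can also occur with one.

**Proposition 3 (Binary and Ternary Instruments).** *Let $A$ and $Y$ be binary.*

*(a) If $Z$ is binary and $h=1$, then $K^\star\le C\varepsilon^{-C}$ for all $n\ge8$.*

*(b) If $Z$ is binary and $h\ge2$, then (1)–(3) hold.*

*(c) If $Z$ has at least three levels and $h=1$, then $K^\star=\infty$ for $n\le c\log(1/\varepsilon)$. Moreover, $\log K^\star=\Theta(\log^2R)$ for $R\ge R_0$ and $n\ge C\log R$.*

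With a binary instrument, at most one instrumental inequality can fail at a time (Wang et al., 2017). A third level lets two fail independently. App. F gives the proof.

## 6 Conclusion

For stratified discrete data, polynomially many small clients can replace one large client for all alphabets exactly when the graph is latent-free equivalent. For every other graph, with large enough alphabets and a fixed number $h\ge2$ of strata, the cost is quasi-polynomial, and sharing raw records does not remove it.

The lower bound uses the freedom of different clients to violate the model in different places. We have not shown that every graph in case (b) is hard with a single stratum and large alphabets. The factor $\log h$ between (2) and (3), and the dependence of the constants on the graph, also remain open.

# Appendix

## A Preliminaries

Notation introduced in Apps. B–F is local to each. Standard facts on semialgebraic sets are from Bochnak et al. (1998).

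Observed vertices are *siblings*, written $u\leftrightarrow v$, if they share a latent parent. They are *adjacent* if they are siblings or joined by a directed edge. A *district* is a connected component of the sibling relation. We write $\operatorname{pa}$ for observed parents and $G_A$ for the subgraph induced on $A\subseteq V$.

The district factorisation (Tian & Pearl, 2002) states that any realisation of $P\in M(G,\mathcal X)$ satisfies

$$P(x)=\prod_Dq_D(x),\qquad q_D(x)=\mathbb E_U\prod_{v\in D}p_v(x_v\mid x_{\operatorname{pa}(v)},U).\tag{4}$$

Here $U$ collects the latent variables and $p_v$ is the mechanism of $v$. If $P$ is positive, then $q_D=\prod_{v\in D}P(x_v\mid x_{<v})$ in any topological order.

**Lemma 1 (Basic properties).**

*(a) $M=M(G,\mathcal X)$ is compact and semialgebraic, and $M\cap\Delta^+$ is connected and dense in $M$.*

*(b) If $P$ is supported on sub-alphabets $\mathcal X'_v\subseteq\mathcal X_v$, then $\operatorname{dist}(P,M(G,\mathcal X))=\operatorname{dist}(P,M(G,\mathcal X'))$. If all variables outside $A$ have one state, the model is that of $G_A$.*

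*Proof.* (a) The observed law is linear in the law of each latent variable. By Carathéodory's theorem, each may in turn be given at most $|\mathcal X|$ states (cf. Rosset et al., 2018). So $M$ is a polynomial image of a product of simplices. The interior of that product is connected and dense, and it maps into $\Delta^+$.

(b) We have $M(G,\mathcal X')\subseteq M(G,\mathcal X)$. Given $Q\in M(G,\mathcal X)$, let each mechanism replace any output outside $\mathcal X'_v$ by a fixed element of $\mathcal X_v'$. This yields $Q'\in M(G,\mathcal X')$ with $Q'\ge Q$ on $\mathcal X'$. Hence $\sum(P-Q')_+\le\sum(P-Q)_+$. Finally, constant variables transmit nothing and can be deleted. ∎

## B Proof of the Lower Bounds

### B.1 Reduction to One Client

Let $P_t$ be a regular exit of degree $m$, and let $2\le s\le h$. For $t\in[-1,1]^s$, let $Q_t$ be the law of one client's data when stratum $i\le s$ has law $P_{t_i}$ and the others have law $P_0$. For a $[0,1]$-valued function $\varphi$ of these data, put $\beta_\varphi(t)=\mathbb E_{Q_t}\varphi$. We use only three properties.

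- **(F1)** The client satisfies $\mathsf H_0$ on $T_0=[-1,0]^s$. It satisfies $\mathsf H_1$ on $T_1=\{t\in[-1,1]^s:\max_it_i\ge\varepsilon/\kappa\}$.
- **(F2)** $\beta_\varphi$ is a real polynomial of degree at most $mn$ in each variable.
- **(F3)** $|\beta_\varphi(t)|\le\exp(Cn\sum_i|t_i|^2)$ for complex $t$ with all $|t_i|\le1$.

The first two are immediate. For (F3), put $z_x=P_t(x)/P_0(x)-1$ on the common support. Then $|z_x|\le C|t|$ and $\sum_xP_0(x)z_x=0$. The inequality $|1+z|\le1+\operatorname{Re}z+|z|^2/2$ gives $\sum_x|P_t(x)|\le1+C|t|^2$. Multiplying over records gives (F3).

In both cases below $\varepsilon<\kappa$, so $T_1$ is non-empty. Let $\delta$ be the least total variation distance between a mixture of the $Q_t$ over $T_0$ and a mixture over $T_1$.

**Lemma 2 (Duality).** *We have $K^\star\ge1/(3\delta)$, with $K^\star=\infty$ if $\delta=0$. Moreover, there are $\varphi$ and $b\in[0,1]$ such that $\beta_\varphi-b\le-\delta/2$ on $T_0$ and $\beta_\varphi-b\ge\delta/2$ on $T_1$.*

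*Proof.* The two convex hulls are compact, so $\delta$ is attained. Draw the clients' parameters independently from the optimal mixing laws. The two laws of all the data are then within $K\delta$ in total variation, while a valid test needs distance at least $1/3$. The second claim is the finite-dimensional minimax theorem applied to $\mathbb E_{Q^1}\varphi-\mathbb E_{Q^0}\varphi$, with $Q^0,Q^1$ ranging over the two hulls. ∎

### B.2 Polynomials That Separate a Quadrant

The *amoeba* of a non-zero polynomial $f(x,y)$ is the set of points $(\log|x|,\log|y|)$ with $f(x,y)=0$ and $xy\neq0$. Its *Ronkin function* $N(u,v)$ is the mean of $\log|f|$ over the torus $|x|=e^u$, $|y|=e^v$.

**Fact 1** (Passare & Rullgård, 2004; see Mikhalkin & Rullgård, 2001, Lem. 1 and Cor. 2). *$N$ is convex and its subgradients lie in the Newton polygon of $f$. For every Borel subset $E$ of the amoeba, the set $\partial N(E)$ of subgradients at points of $E$ has area at least $\operatorname{area}(E)/\pi^2$.*

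**Lemma 3 (Quadrant lemma).** *Let $0<\eta<1$ and $L=\log(1/\eta)$. Suppose a real polynomial $f$ is negative on $[-1,0]^2$ and positive at all points of $[-1,1]^2$ with $\max\{x,y\}\ge\eta$. Then $f$ has degree at least $L/\pi$ in some variable, and*

$$|f(0,0)|\le e^{-L^2/9}\max_{|x|=|y|=1}|f(x,y)|.$$

*Proof.* Fix $r,r'\in[\eta,1]$, and suppose $f$ has no zero on the torus $|x|=r$, $|y|=r'$. By the argument principle, the number of zeros of $f(\cdot,y)$ in $|x|<r$ is the same for all $y$ with $|y|=r'$. For real $y$, non-real zeros come in conjugate pairs. The number is therefore odd at $y=-r'$, where $f(-r,y)<0<f(r,y)$. It is even at $y=r'$, where both values are positive. This is a contradiction, so the amoeba contains $[-L,0]^2$.

If $f$ has degree at most $k$ in each variable, Fact 1 gives $k^2\ge L^2/\pi^2$.

Now take $E=[-L,-L/2]^2$. The compact set $\partial N(E)$ lies in the non-negative quadrant and has area at least $L^2/(4\pi^2)$. The triangle $\{a_1,a_2\ge0,\ a_1+a_2\le\sigma\}$ has area $\sigma^2/2$. So some $w\in E$ has a subgradient $(a_1,a_2)$ with $a_1+a_2\ge L/(\sqrt2\pi)$. By convexity,

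$$N(0,0)\ge N(w)+\frac L2(a_1+a_2)\ge N(w)+\frac{L^2}9 .$$

Subharmonicity in each variable gives $N(w)\ge\log|f(0,0)|$. Also, $N(0,0)$ is at most the maximum of $\log|f|$ on the unit torus. ∎

### B.3 Non-Identifiability

*Proof of (1).* Take $s=2$. If $\delta>0$, then Lem. 3 applies to $\beta_\varphi-b$ with $\eta=\varepsilon/\kappa$. By (F2), $mn\ge\pi^{-1}\log(\kappa/\varepsilon)$. For small enough $c$, the condition $1\le n\le c\log(1/\varepsilon)$ excludes this. Hence $\delta=0$ and $K^\star=\infty$. ∎

### B.4 Growth Across Strata

*Proof of (2).* Let $R$ be large, so that $R=1/(n\varepsilon^2)$. Put

$$s=\min\{h,\lfloor R^{1/6}\rfloor\},\qquad J=\lceil R^{1/6}\rceil,\qquad\rho=\frac1{4J^2},\qquad\eta=\frac{\varepsilon\sqrt{sn}}\kappa .$$

Then $\eta\le R^{-5/12}/\kappa$ and $\rho\ge R^{-1/3}/16$. So $L:=\log(\rho/\eta)\ge\frac1{13}\log R$.

Define $F(x)=\beta_\varphi(x/\sqrt{sn})-b$. By (F3), $|F|\le B$ on the complex unit polydisc, for a constant $B$. On $[-1,1]^s$, we have $F\le-\delta/2$ when all $x_i\le0$, and $F\ge\delta/2$ when $\max_ix_i\ge\eta$.

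Let $g$ be the Taylor polynomial of $F$ of total degree $J$. By Cauchy's estimate, each homogeneous part of $F$ is bounded by $B$ on the unit polydisc. Hence $|F-g|\le B2^{-J}$ on $[-\frac12,\frac12]^s$.

If $\delta\le4B2^{-J}$, Lem. 2 already gives (2). Otherwise, on this smaller cube, $g$ has the same strict signs as $F$ in the two regions. Also $|g|\le2B$ there, and $|g(0)|\ge\delta/4$.

Let $p$ be a univariate polynomial of degree at most $J$, possibly with complex coefficients. Markov's inequality bounds $|p^{(j)}(0)|$ by $(4J^2)^j\max_{[-1/2,0]}|p|$. Summing the Taylor series gives

$$\max_{|z|\le\rho}|p(z)|\le e\max_{[-1/2,0]}|p|.\tag{5}$$

Let $a_j$ be the maximum of $|g(x_1,\dots,x_{2j},0,\dots,0)|$ over $[-\frac12,0]^{2j}$. Suppose $2j+2\le s$, and fix a point attaining $a_j$. The polynomial

$$f(x,y)=g(x_1,\dots,x_{2j},\rho x,\rho y,0,\dots,0)$$

satisfies the hypotheses of Lem. 3 with $\eta/\rho$ in place of $\eta$. Applying (5) in each of its two variables yields $a_j\le e^{2-L^2/9}a_{j+1}$. Iterating,

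$$\delta/4\le a_0\le2B\exp\big(-\lfloor s/2\rfloor(L^2/9-2)\big)\le\exp(-c\,s\log^2R).$$

Lem. 2 now gives (2). ∎

## C Proof of the One-Bit Upper Bound

Let $d=|\mathcal X|$, and extend $\operatorname{dist}(\cdot,M)$ to $\mathbb R^d$. For a polynomial, $\|\cdot\|$ denotes the sum of the absolute values of its coefficients. This norm is submultiplicative.

### C.1 Separators at Every Location and Scale

**Lemma 4 (Uniform local separators).** *Let $z\in\mathbb R^d$, $r>0$, $\eta=\varepsilon/r\le1/2$, $L=\log(1/\eta)$, and let $k\ge1$ be an integer. There are polynomials $A,B$ of degree at most $CkL$ and norm at most $e^{CkL}$ such that, for all $x\in[-1,1]^d$:*

*(i) $0\le A(x)\le B(x)$ and $B(x)\ge e^{-CkL^2}$;*

*(ii) $A(x)\le3^{-k}B(x)$ if $z+rx\in M$;*

*(iii) $A(x)\ge B(x)/2$ if $\operatorname{dist}(z+rx,M)\ge\varepsilon$.*

*The constant $C$ depends only on $M$.*

*Proof.* **Sign description.** By the Tarski–Seidenberg theorem, whether $\operatorname{dist}(p,M)>\varepsilon/2$ is determined by the signs of fixed polynomials $g_1,\dots,g_m$ in $(p,\varepsilon)$. Let $d_0\ge1$ bound their degrees. Put $G_i(x)=g_i(z+rx,\varepsilon)$. Discard those that vanish identically, and scale the others by positive numbers so that $\|G_i\|=2^{-d_0}$.

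Wherever all remaining $G_i$ are non-zero, the indicator of $\operatorname{dist}(z+rx,M)>\varepsilon/2$ is a Boolean function of the bits $\mathbf 1[G_i(x)>0]$. Let $F$ be its multilinear extension.

**Avoiding the zero sets.** Put $N=8md_0$, $\Gamma=\{1/N,\dots,N/N\}^d$ and $\eta'=\eta/(2d)$. For $u\in\Gamma$, the polynomial $G_{i,u}(x)=G_i(x+\eta'u)$ has norm at most $1$. In particular, it is bounded by $1$ on the cube.

Fix $x$ in the cube. The polynomial $u\mapsto G_i(x+\eta'u)$ has norm at least $c\eta^{d_0}$, because undoing the substitution multiplies norms by at most $(2/\eta')^{d_0}$.

By the Schwartz–Zippel lemma, no non-zero polynomial of degree at most $d_0$ vanishes on a subset of $\Gamma$ of density greater than $d_0/N$. The maximum modulus on such a subset is therefore a norm on these polynomials. There are finitely many subsets, so all these norms are at least $c\|\cdot\|$.

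It follows that there is an integer $J\le CL$, independent of $x$, such that $|G_{i,u}(x)|<2^{-J}$ for at most a fraction $1/(8m)$ of the $u\in\Gamma$. Thus at least $7/8$ of the shifts have $|G_{i,u}(x)|\ge2^{-J}$ for every $i$.

**Approximating the signs.** Choose a constant integer $\ell$ with $m9^{-\ell}\le1/8$, and put

$$p(w)=\prod_{j=0}^J(w+2^{-j})^\ell,\qquad\sigma(w)=\frac{p(w)^2}{p(w)^2+p(-w)^2}.$$

For $w\in[2^{-J},1]$, every ratio $|2^{-j}-w|/(2^{-j}+w)$ is at most $1$, and one of them is at most $1/3$. So $\sigma(w)$ is within $9^{-\ell}$ of $\mathbf 1[w>0]$ when $2^{-J}\le|w|\le1$. For all real $w$, we have $\sigma(w)\in[0,1]$, and its denominator is at least $p(|w|)^2\ge2^{-\ell J(J+1)}$. Define

$$\varrho(x)=\frac1{|\Gamma|}\sum_{u\in\Gamma}F\big((\sigma(G_{i,u}(x)))_i\big)\in[0,1].$$

A shift moves $z+rx$ by at most $\varepsilon/4$ in our distance. The bad shifts and the approximation error each contribute at most $1/8$. Hence $\varrho\le1/4$ in case (ii) and $\varrho\ge3/4$ in case (iii).

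Write $\varrho=a/b$, where $b$ is the product of the at most $mN^d$ denominators. Then $a$ and $b$ have degree at most $CL$ and norm at most $e^{CL}$, and $b\ge e^{-CL^2}$. Take $A=a^k$ and $B=a^k+(b-a)^k$. Since $B\ge(b/2)^k$ and $A/B=\varrho^k/(\varrho^k+(1-\varrho)^k)$, all three claims follow. ∎

### C.2 The Protocol

*Proof of Thm. 3.* Decreasing $\varepsilon$ only enlarges $\mathsf H_1$, so we may assume $\varepsilon=(nR)^{-1/2}$. Put

$$k=\lceil\log_3(4h)\rceil,\qquad W=C_1h^2R,\qquad r=W/\sqrt n,\qquad L=\log(r/\varepsilon)=\log(W\sqrt R).$$

Let $D\le CkL$ be a positive integer bounding the degrees in Lem. 4, and let $\tau=e^{-CkL^2}$ be its lower bound on $B$.

We have $hkL^2\le C\sqrt W\log^3W$. So we can fix $C_1$ such that $W^2$ exceeds any prescribed constant multiple of $hkL^2$. With $C_1$ fixed, $L\le C\log(hR)$, and the hypothesis on $n$ gives $n\ge2D$.

**Localisation.** Consider one client, with laws $P_1,\dots,P_h$. Let $z_i$ be the empirical law of the first $\lceil n/2\rceil$ records in stratum $i$. Let $A_i,B_i$ be the polynomials of Lem. 4 at $z_i$, and put $x_i=(P_i-z_i)/r$. Hoeffding's inequality gives

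$$\Pr(\|x_i\|_\infty>u)\le2d\,e^{-W^2u^2}.$$

Integrating, $\mathbb E\,e^{D\|x_i\|_\infty^2}\le1+2dD/(W^2-D)\le2$.

**Unbiased estimation.** From the remaining records in stratum $i$, form $D$ batches of size $\lfloor n/(2D)\rfloor\ge n/(4D)$. A batch with empirical law $\widehat P$ gives the vector $(\widehat P-z_i)/r$. Given $z_i$, this vector has mean $x_i$, and each coordinate has variance at most $4D/W^2\le1$.

Estimate each monomial by taking its factors from different batches. This gives conditionally unbiased estimators $\widehat A_i,\widehat B_i$ of $A_i(x_i),B_i(x_i)$. Their conditional $L^2$ norms are at most $e^{CkL}(1+\|x_i\|_\infty^2)^{D/2}$. Define

$$T=\sum_{i=1}^h\widehat A_i\prod_{j\ne i}\widehat B_j-\frac13\prod_{j=1}^h\widehat B_j .$$

Strata are independent, so $\mathbb ET^2\le v:=e^{ChkL}$.

**The sign of the mean.** Let $\mathcal E$ be the event that all $\|x_i\|_\infty\le1$. On $\mathcal E$,

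$$\mathbb E[T\mid z_1,\dots,z_h]=\Big(\sum_i\frac{A_i(x_i)}{B_i(x_i)}-\frac13\Big)\prod_jB_j(x_j).$$

By Lem. 4, this is at most $-\tau^h/12$ under $\mathsf H_0$ and at least $\tau^h/6$ under $\mathsf H_1$.

Put $\gamma=\tau^h/48$. By the choice of $C_1$, we have $\Pr(\mathcal E)\ge1/2$ and

$$\mathbb E\big[|T|\mathbf 1_{\mathcal E^c}\big]\le\big(2dh\,v\,e^{-W^2}\big)^{1/2}\le\gamma .$$

Therefore $\mathbb ET\le-\gamma$ under $\mathsf H_0$, and $\mathbb ET\ge\gamma$ under $\mathsf H_1$.

**One bit.** Clip $T$ to $[-b,b]$, where $b=2v/\gamma$. This changes its mean by at most $v/b=\gamma/2$. The client sends $1$ with probability $\frac12+T^{\rm clip}/(2b)$. Its bit has bias at least $\gamma^2/(8v)\ge e^{-ChkL^2}$ in the correct direction. By Hoeffding's inequality, a majority vote of $e^{ChkL^2}$ independent clients has error at most $1/3$. This is (3). ∎

## D Proof of the Existence of Regular Exits

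An *exit* of $(G,\mathcal X)$ is a polynomial curve from a compact interval into $\Delta^+$ that lies in $M(G,\mathcal X)$ on a subinterval of positive length, but not everywhere. Call $G$ *exit-free* if it has no exit for any finite alphabets, including those with one-state variables.

### D.1 Structure of Exit-Free Graphs

For a district $D$, obtain $G^D$ by deleting every edge, from an observed or latent variable, that points to a vertex outside $D$.

**Lemma 5 (Inheritance).** *If $G$ is exit-free, so are $G_A$ and $G^D$.*

*Proof.* For $G_A$, use Lem. 1(b). For $G^D$, take a positive polynomial curve lying in $M(G^D,\mathcal X)\subseteq M(G,\mathcal X)$ on an interval. The whole curve lies in $M(G,\mathcal X)$.

For $v\notin D$, the independence of $X_v$ from its predecessors is a system of polynomial identities. These hold on the interval, hence along the whole curve. By (4), every law $P$ on the curve equals $q_D\prod_{v\notin D}P(x_v)$. Keeping the mechanisms of $D$ and sampling the other variables independently realises $P$ in $G^D$. ∎

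**Lemma 6 (Parity obstruction).** *Let $G$ be exit-free, and let $S\subseteq V$ be non-empty and connected under the sibling relation. Suppose $A\subseteq S\cup\operatorname{pa}(S)$ contains every vertex of $S$ with no child in $S$. Then $G_A$ is connected under adjacency.*

*Proof.* Give the variables in $S\cup\operatorname{pa}(S)$ values in $\{\pm1\}$, and make the others constant. Choose positive laws $p_u$, uniform for $u\in A$. Consider

$$P_s(x)=\prod_up_u(x_u)\,\Big(1+s\prod_{u\in A}x_u\Big),\qquad0\le s<1.$$

We first show that $P_s$ is in the model for small $s$. Take a spanning tree of the sibling relation on $S$. Put an independent uniform sign on each tree edge, carried by a latent parent of its endpoints. Let $\xi_u$ be the product of the signs at $u$.

Sample the variables outside $S$ independently from their laws $p_u$. Give $u\in S$ the mechanism $p_u(x_u)+\theta\,\xi_ux_ug_u(x_{\operatorname{pa}(u)})$, where $g_u$ is chosen below and $\theta\ge0$ is small. A product $\prod_{u\in S'}\xi_u$ has mean zero unless $S'$ is $\varnothing$ or $S$. The observed law is therefore

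$$\prod_up_u(x_u)\,\Big(1+\theta^{|S|}\prod_{u\in S}\frac{x_u\,g_u}{p_u(x_u)}\Big).$$

Each $w\in\operatorname{pa}(S)$ has a child $u\in S$, and we may include any function of $x_w$ as a factor of $g_u$. Choose it so that the total factor involving $x_w$ is $x_w$ if $w\in A$, and $1$ otherwise. Each remaining vertex $w$ of $S$ lies in $A$ and contributes $2x_w$. This realises $P_s$ for all small $s$.

Since $G$ is exit-free, $P_s$ is in the model for all $s<1$. Let $s\to1$, and let $p_u$ tend to a point mass for each $u\notin A$. By Lem. 1, the uniform law on $\{\prod_{u\in A}x_u=1\}$ belongs to the model of $G_A$.

Every proper marginal of this law is uniform. If $G_A$ were disconnected, its components would be independent and the whole law would be uniform, which is false. ∎

We will use the following consequence, for distinct vertices $x,y,w$ of an exit-free graph:

$$\text{if }(x\to y\text{ or }x\leftrightarrow y),\ \ y\leftrightarrow w\ \text{ and }\ y\to w,\ \text{ then }x\text{ and }w\text{ are adjacent.}\tag{6}$$

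Indeed, take $A=\{x,w\}$, with $S=\{y,w\}$ if $x\to y$ and $S=\{x,y,w\}$ otherwise.

Write $N[v]$ for $v$ together with the vertices adjacent to it.

**Lemma 7 (Bell obstruction).** *If $G$ is exit-free and $b,c$ are adjacent childless vertices, then one of $N[b]$ and $N[c]$ contains the other.*

*Proof.* Suppose $a\in N[b]\setminus N[c]$ and $d\in N[c]\setminus N[b]$. Pass to the subgraph induced on $\{a,b,c,d\}$. By acyclicity and symmetry, assume there is no edge $d\to a$.

No latent variable has three children here. After merging, the latent variables are $\alpha$ on $\{a,b\}$, $\lambda$ on $\{b,c\}$, $\beta$ on $\{c,d\}$ and $\nu$ on $\{a,d\}$. The variable $\lambda$ is present, and the others may be absent. Write $\omega_v$ for private noise.

Let $X_a,X_d$ be independent fair bits. Let $X_b=(b',a^*)$ and $X_c=(c',d^*)$. Given $(X_a,X_d)$, the bit $b'$ is fair, and independently $b'\oplus c'=X_aX_d$ holds with probability $(1+s)/2$. The bits $a^*,d^*$ are copies of $X_a,X_d$, each flipped independently with probability $\theta\in(0,1)$.

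This law is linear in $s$ and positive for $0\le s<1$. It is in the model for $s\le1/2$. To see this, note that $b$ can learn $X_a$ through an edge or through $\alpha$, and likewise $c$ can learn $X_d$. They then use $\lambda$ to mix the four classical strategies that each fail on one input pair with independent guessing, and to add a common fair bit.

Exit-freeness and closedness now put the law with $s=1$ and $\theta=0$ in the model. We claim that any realisation of it satisfies

$$(X_a,\alpha)\perp\!\!\!\perp(X_d,\beta).\tag{7}$$

Note that $X_a$ is a function of $(\alpha,\nu,\omega_a)$. There are three cases.

- *$\beta$ is present and $d\not\to c$.* Then $d^*$ is a function of $(\beta,\lambda,\omega_c)$, while $X_d$ is a function of $(\beta,\alpha,\nu,\omega_a,\omega_d)$. Given $\beta$, they are independent and equal. So $X_d$ is almost surely a function of $\beta$, and (7) follows.
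- *$\beta$ is present and $d\to c$.* By (6) applied to $(a,d,c)$, there is no edge $a\to d$ and $\nu$ is absent. So $X_d$ is a function of $(\beta,\omega_d)$, and (7) follows.
- *$\beta$ is absent.* Since $X_a\perp\!\!\!\perp X_d$, it suffices to show $X_d\perp\!\!\!\perp\alpha\mid X_a$. Here $X_d$ is a function of $(X_a,\nu,\omega_d)$, so this is immediate if $\alpha$ or $\nu$ is absent. If both are present, (6) applied to $(d,a,b)$ excludes $a\to b$. The argument of the first case then shows that $X_a$ is a function of $\alpha$. Hence $(\nu,\omega_d)$ is independent of $(X_a,\alpha)$, as required.

The variables $\lambda,\omega_b,\omega_c$ are independent of all those in (7). So, given $(X_a,X_d,\lambda)$, the bits $b'$ and $c'$ are independent. Their laws depend only on $(X_a,\lambda)$ and $(X_d,\lambda)$ respectively. The CHSH inequality gives $\Pr(b'\oplus c'=X_aX_d)\le3/4$, contradicting $s=1$. ∎

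**Lemma 8 (A removable vertex).** *A non-empty exit-free graph has a childless vertex $v$, in some district $D$, such that every vertex of $B=(D\cup\operatorname{pa}(D))\setminus\{v\}$ is a parent or sibling of $v$.*

*Proof.* Fix a district $D$ and work in $G^D$. Let $A$ be the set of vertices of $D$ with no child in $D$. These are childless in $G^D$. By Lem. 6 with $S=D$, the set $A$ is connected, and every other vertex of $D\cup\operatorname{pa}(D)$ is adjacent to a member of $A$.

Choose $v_D\in A$ with $|N[v_D]|$ maximal. By Lem. 7, every $u\in A$ adjacent to $v_D$ has $N[u]\subseteq N[v_D]$. Connectedness then gives $A\subseteq N[v_D]$, and hence $D\cup\operatorname{pa}(D)\subseteq N[v_D]$. So every other vertex of this set is a parent or sibling of $v_D$.

Among the vertices $v_D$, take the last in a topological order of $G$. If it had a child, that child would lie in another district $D'$. Then $v_D\in\operatorname{pa}(D')\setminus D'$, so $v_D\to v_{D'}$. This contradicts the choice of $v_D$. ∎

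**Lemma 9 (Exit-free graphs are latent-free equivalent).** *Every exit-free graph is latent-free equivalent.*

*Proof.* We use induction on $|V|$, the case $|V|=1$ being trivial. Take $v,D,B$ from Lem. 8. By Lem. 5 and induction, $G_{V\setminus v}$ is equivalent to a DAG $H'$. Form $H$ by adding $v$ with parent set $B$.

In (4), the value $x_v$ appears only in $q_D$, which is a function of $(x_v,x_B)$. So $M(G,\mathcal X)\subseteq M(H,\mathcal X)$.

For the converse, by Lem. 1(a) it suffices to realise $P'(x_{V\setminus v})\,k(x_v\mid x_B)$, where $P'$ is a positive law in the model of $H'$ and $k$ is a positive kernel. Start from a realisation of $P'$ in $G_{V\setminus v}$.

For each sibling $u$ of $v$, add an independent flag and an independent uniform value to a latent variable shared by $u$ and $v$. The flag is raised with probability $\theta\in(0,1)$, and then $u$ outputs that value. The resulting law $P'_\theta$ on $V\setminus v$ is positive and tends to $P'$ as $\theta\to0$.

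Let $\mathcal E$ be the event that all flags are raised. The vertex $v$ observes whether $\mathcal E$ occurs. On $\mathcal E$ it knows $X_B$, since every member of $B$ is a parent or a sibling of $v$.

Both $P'_\theta(x)$ and $\Pr(X_{V\setminus v}=x,\mathcal E)$ factorise as in (4), with identical factors for the districts other than $D$. So $\rho=\Pr(\mathcal E\mid X_{V\setminus v}=x)$ depends only on $x_B$. It is positive, because $\Pr(X_{V\setminus v}=x,\mathcal E)$ is at least a positive constant times $P'(x)$.

Let $\upsilon$ be the uniform law on $\mathcal X_v$, and let $0\le s\le\min\rho$. On $\mathcal E$, let $v$ sample from $(1-s/\rho)\upsilon+(s/\rho)k$. Otherwise let it sample from $\upsilon$. This realises $P'_\theta\cdot((1-s)\upsilon+sk)$.

Exit-freeness extends membership in the model to $s=1$. Letting $\theta\to0$ completes the proof. ∎

### D.2 Making an Exit Regular

**Fact 2** (Evans, 2018; Evans & Richardson, 2019). *For every causal graph and finite alphabets, the positive nested Markov model $\mathcal N$ is the common zero set in $\Delta^+$ of finitely many polynomials. It is an embedded submanifold, of some dimension $e$. There is an open semialgebraic set $\Omega\subseteq\mathbb R^e$ and a polynomial map $\Phi$ that is a diffeomorphism from $\Omega$ onto $\mathcal N$. The set $M(G,\mathcal X)\cap\Delta^+$ is contained in $\mathcal N$ and also has dimension $e$.*

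*Proof of Prop. 1.* By Lem. 9, $G$ has an exit for some alphabets. Delete any one-state variables, and write $M$ for the model. The polynomials defining $\mathcal N$ vanish on a subinterval of the exit, so the whole exit lies in $\mathcal N$.

The set $S=\Phi^{-1}(M)\subseteq\Omega$ is semialgebraic, relatively closed and connected, and it has non-empty interior. Let $\Omega_0$ be the component of $\Omega$ containing it. The exit shows that $S\ne\Omega_0$.

The frontier $\Sigma$ of $S$ in $\Omega_0$ has dimension at most $e-1$. Stratify it, and let $\Sigma'$ be the closure in $\Omega_0$ of the strata of dimension at most $e-2$. Then $\Omega_0\setminus\Sigma'$ is connected. Near each point of $\Sigma\setminus\Sigma'$, the frontier is a smooth hypersurface, and each of its two sides lies wholly inside or wholly outside $S$.

Both sides cannot lie inside $S$, since the point would then be interior. If both sides lay outside at every such point, the interior of $S$ would be a non-empty, proper, open and closed subset of $\Omega_0\setminus\Sigma'$. So some $u_0\in\Sigma\setminus\Sigma'$ has exactly one side in $S$.

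Let $w$ be the outward unit normal at $u_0$. For small $|t|$, the point $u_0+tw$ lies in $S$ if $t\le0$, and it is at distance at least $t/2$ from $S$ if $t>0$.

Every law of $M$ near $\Phi(u_0)$ is positive and so lies in $\mathcal N$, where $\Phi^{-1}$ is locally Lipschitz. Hence $\operatorname{dist}(\Phi(u_0+tw),M)\ge ct$ for small $t>0$. After rescaling $t$, this curve is a regular exit. By Lem. 1(b), it remains one for all larger alphabets. ∎

## E Proof of the Latent-Free Bound

*Proof of Prop. 2.* Fix a topological order. An index $j=(v,z,a,b)$ consists of a vertex $v$, a configuration $z$ of its parents, a value $a\in\mathcal X_v$, and a configuration $b$ of its other predecessors. Let $J$ be the number of indices.

For a law $P$, let $p_j$ be the probability of $z$. Let $\mu_j$ be twice the conditional covariance, given $z$, of the indicators of $a$ and $b$, with $\mu_j=0$ if $p_j=0$. On $M$, all $\mu_j$ vanish. Replacing the conditionals $P(x_v\mid x_{<v})$ by $P(x_v\mid x_{\operatorname{pa}(v)})$ one at a time gives

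$$\operatorname{dist}(P,M)\le\tfrac14\sum_jp_j|\mu_j|.$$

So an $\varepsilon$-far law has $p_j|\mu_j|\ge c\varepsilon$ for some $j$.

**The statistic.** Fix $j$, a client and a stratum. Suppose $N$ records have parent configuration $z$, and put $m=\lfloor N/4\rfloor$. Form two groups of $m$ pairs from these records, all disjoint.

For each pair, multiply the difference of the $a$-indicators by the difference of the $b$-indicators. This product lies in $[-1,1]$ and has mean $\mu_j$. The statistic is $m$ times the product of the two group averages, or $0$ if $m=0$. Given $N$, it has mean $m\mu_j^2$ and variance at most $2m\mu_j^2+1$.

Let $T_j$ be the sum of these statistics over clients and strata. Given the counts for $j$, it has mean $\Lambda_j=\sum m\mu_j^2$ and variance at most $2\Lambda_j+Kh$. Reject if some $T_j>\sqrt{3JKh}$. Under $\mathsf H_0$, Chebyshev's inequality bounds the error by $1/3$.

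**Power.** Under $\mathsf H_1$, a single index $j$ satisfies $p|\mu|\ge c\varepsilon$ in some stratum of at least $K/J$ clients. For each such stratum we claim

$$\mathbb E\min\{1,m\mu^2\}\ge cR^{-2}.$$

If $np\ge8$, then with probability at least $1/2$ we have $m\ge np/16$, and so $m\mu^2\ge cn\varepsilon^2\ge c/R$. If $np<8$, then $\Pr(N\ge4)\ge c(np)^4$, because $n\ge4$. The expectation is then at least

$$c(np)^4\mu^2\ge cn^4(p|\mu|)^4\ge cn^4\varepsilon^4\ge cR^{-2}.$$

These truncated variables are independent and lie in $[0,1]$. For $K\ge CR^2$, Chebyshev's inequality gives $\Lambda_j\ge cKR^{-2}$ with probability at least $9/10$. If $K\ge ChR^4$, this is an arbitrarily large constant multiple of $\sqrt{Kh}$. A final application of Chebyshev's inequality shows that the test rejects with probability at least $2/3$. ∎

## F Proof of the Instrumental-Variable Results

*Proof of Prop. 3.* (a) Put $\pi_z=P(Z=z)$. Laws with $\pi_0\pi_1=0$ belong to $M$. Any other law belongs to $M$ exactly when the four numbers

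$$\ell_{a,y}=P(a,y\mid Z=0)+P(a,1-y\mid Z=1)$$

are all at most $1$ (Pearl, 1995; Balke & Pearl, 1997; Bonet, 2001). These numbers are non-negative and sum to $2$. So if one exceeds $1$, the others are below $1$. Consequently

$$f(P)=-\prod_{a,y}\big[\pi_0\pi_1(1-\ell_{a,y})\big]$$

is a polynomial of degree at most $8$ that is non-positive on $M$ and positive off $M$. The Łojasiewicz inequality gives $f(P)\ge c\operatorname{dist}(P,M)^C$ off $M$.

Eight records give a bounded unbiased estimate of $f$. Average these estimates over clients, and compare the result with $c\varepsilon^C/2$.

(c) For $t_1,t_2\in[-1,1]$, define $P_{t_1,t_2}$ as follows. The instrument is uniform on $\{0,1,2\}$. Given $Z=0$, the pair $(A,Y)$ is $(0,0)$ or $(1,0)$ with equal probability. Given $Z=i\in\{1,2\}$, it is $(0,1)$ with probability $\frac12+t_i/4$, and $(1,0)$ otherwise.

If $t_1,t_2\le0$, this law is realised by a fair latent bit $U$. Put $Y=U(1-A)$. When $Z=0$, put $A=U$. When $Z=i$, put $A=0$ exactly if $U=1$ and a private coin with success probability $1+t_i/2$ succeeds.

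If $t_i>0$, the law violates the instrumental inequality

$$P(0,0\mid Z=0)+P(0,1\mid Z=i)\le1$$

by $t_i/4$. The left side is Lipschitz in a neighbourhood of the family, so the distance to $M$ is at least $\kappa t_i$ for a constant $\kappa>0$.

The family is affine in $t$ and has constant support. The laws of $n$ records therefore satisfy (F1)–(F3) with $s=2$, by the calculation in App. B.1. The proofs in Apps. B.3 and B.4, with $s=2$, give both lower bounds. Lem. 1(b) covers further instrument levels, and Thm. 3 gives the upper bound.

(b) The same construction with $Z$ uniform on $\{0,1\}$ is a regular exit. Apply Thms. 2 and 3. ∎
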